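\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\I}{\mathrm{i}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cW}{{\cal W}}

\begin{document}
\title{Sublattice offset and the H\"older exponent of the integrated
density of states in chiral power-law banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the chiral random banded matrix (chRBM) with independent complex
Gaussian elements of size $r^{-\alpha}$, $\alpha\ge1$, and we displace one
sublattice with respect to the other. The bandwidth is fixed and the volume is
infinite. For every offset and every bandwidth we prove that the integrated
density of states obeys $N(E)\le E^{1/\alpha-o(1)}$ as $E\to0$. This excludes
singularities of the Dyson and Gade types. For an offset of half a lattice
spacing we prove that the exponent $1/\alpha$ is attained along a sequence of
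energies, again for every bandwidth. The H\"older exponent of $N$ at the origin
is then exactly $1/\alpha$. For zero offset and small bandwidth the exponent is
larger than one. The proofs combine a renormalization scheme based on a planar
maximum principle with an Imry-Ma argument for a random assignment problem.
\end{abstract}
\maketitle

\section{Introduction}

A Hamiltonian with chiral symmetry connects only sites of different sublattices,
\begin{equation}
\cH_C=\begin{pmatrix}0&C\\ C^\dag&0\end{pmatrix}.
\end{equation}
Its density of states (DoS) can be very singular at the origin. Let $N(E)$ be
the fraction of eigenvalues in $[-E,E]$. A chain with identically distributed
nearest neighbor hoppings has the Dyson singularity $N(E)\sim|\ln E|^{-2}$
\cite{dyson,KV}. In two dimensions the $\sigma$ model predicts the Gade
singularity, for which $N(E)$ also vanishes more slowly than any power
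\cite{gade,MDH}.

Less is known when the hopping decays as $r^{-\alpha}$. Garc\'{\i}a-Garc\'{\i}a
and Takahashi \cite{GT} introduced the corresponding chiral random banded matrix
(chRBM) and derived its $\sigma$ model at large bandwidth. For $\alpha>3/2$ they
found the $\sigma$ model of a short range chain. For $\alpha=1$ they found the
renormalization group equations of Gade, and hence a divergent DoS. They also
related the case $\alpha=1$ to an exactly solvable generalized chiral random
matrix model (gchRMM) \cite{GV}, whose DoS is finite.

The last relation is obtained by replacing the eigenphases of two random unitary
matrices, one for each chirality, by equidistant points. These points become the
two sublattices of the chRBM. However, two equidistant sets can be rotated with
respect to each other, so the construction contains a free parameter: the offset
$\vartheta$ between the sublattices. The chRBM of Ref.~\cite{GT} has
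$\vartheta=0$. In this paper we ask whether the offset matters, and how singular
it can make the DoS.

For complex Gaussian elements and $\alpha\ge1$ we find that the smallest possible
H\"older exponent of $N$ at the origin is $1/\alpha$, whatever the bandwidth.
It is attained by interlaced sublattices, $\vartheta=1/2$. This is the geometry
of the Dyson chain. Thus a power-law tail turns the Dyson singularity into a
power, however large $\alpha$ is. For $\vartheta=0$ and small bandwidth there is
a pseudogap instead.

The closest earlier work is that of Zhou and Bhatt \cite{ZB}. They simulated a
chiral chain with random power-law hopping, found a weakened singularity, and
reported a change of behavior at decay exponent 2. A dynamical exponent equal to
the decay exponent appears in the strong disorder renormalization of long range
Ising chains \cite{JKI}. The rigorous results known to us concern short range
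chiral models \cite{KV,shapiro}, or the eigenvectors of nonchiral power-law
matrices with large bandwidth \cite{FYY}.

The model and the three theorems are stated in Sec.~\ref{model}.
The upper bound is derived in Sec.~\ref{upper}. In Sec.~\ref{offset} we treat the
offsets $1/2$ and $0$. The consequences for the gchRMM and the $\sigma$ model are
discussed in Sec.~\ref{app}.

\section{The chiral RBM with displaced sublattices}
\label{model}

\subsection{Definition and results}

The rows of $C$ sit at the points $i\in\mathbb Z$ and the columns at
$j\in\mathbb Z+\vartheta$, with $0\le\vartheta<1$. Both are called sites.
The $C_{ij}$ are independent centered circular complex Gaussian variables with
\begin{equation}
\langle|C_{ij}|^2\rangle=a^2(i-j),\qquad a^2(r)=\frac1{1+(|r|/r_0)^{2\alpha}} .
\end{equation}
We restrict $C$ to the sites in $[0,n)$. The function $N(E)$ is the distribution
function of the limit, as $n\to\infty$, of the mean empirical law of its singular
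values $\sigma$. Throughout the paper $\alpha\ge1$ and $r_0>0$ are fixed.

\medskip\noindent{\bf Theorem 1.} {\it There is $c=c(\alpha,r_0)$ such that, for
every $\vartheta$ and all sufficiently small $E$,}
\begin{equation}
N(E)\le E^{1/\alpha}\exp\Big(c\sqrt{\ln(1/E)\,\ln\ln(1/E)}\Big).
\end{equation}

\noindent{\bf Theorem 2.} {\it Let $\vartheta=1/2$ and $b>1/\alpha$. For all
sufficiently small $E$ there is $E'\in[E^9,E]$ with $N(E')>E'^{\,b}$.
Together with Theorem 1 this gives}
\begin{equation}
\liminf_{E\to0}\frac{\ln N(E)}{\ln E}=\frac1\alpha . \label{holder}
\end{equation}

\noindent{\bf Theorem 3.} {\it Let $\vartheta=0$ and $1/2<q<1$. If $r_0$ is small
enough, depending on $\alpha$ and $q$, then $N(E)=O(E^{2q})$.}

\medskip
By the H\"older exponent we mean the left side of Eq.~(\ref{holder}).
For $\vartheta=1/2$ it follows that $\int E^{-s}dN(E)$ is finite for $0<s<1/\alpha$
and infinite for $s>1/\alpha$. We do not prove that the lower limit is a limit.

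\subsection{Notation and finite volume}

We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le cY$, and $X\asymp Y$ if each is
bounded in this way by the other. Constants $c$ depend only on $\alpha$ and $r_0$,
and in Sec.~\ref{offset} also on $b$ or $q$. The volume $n$ is large. We set
\begin{equation}
\lambda=\ln n,\qquad \epsilon=\lambda^{-6},\qquad \Lambda=\lambda^{34\alpha},\qquad
K=\big\lceil\exp\sqrt{\lambda\ln\lambda}\,\big\rceil .
\end{equation}
Thus $K=n^{o(1)}$ exceeds every fixed power of $\lambda$.

After a rescaling of the energy the variance is
$S(r)=(r_0^{2\alpha}+|r|^{2\alpha})^{-1}$. For $\ell\ge1$ we split it as
\begin{equation}
S^>_\ell(r)=\min\{S(r),S(\ell)\},\qquad S^<_\ell=S-S^>_\ell .
\end{equation}
The second part vanishes for $|r|\ge\ell$. Let $g_y(r)=(r^2+y^2)^{-\alpha}$ and
$\beta(r)=\ell/(\ell+|r|)$. Then
\begin{equation}
S^>_\ell\asymp g_\ell,\qquad |S^>_\ell-g_\ell|\lesssim\beta g_\ell,\qquad
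g_\ell(x-i)g_\ell(x-j)\lesssim g_\ell(i-j)\,[g_\ell(x-i)+g_\ell(x-j)] .
\label{kern}
\end{equation}
The last inequality holds because $x$ is at distance at least $|i-j|/2$ from $i$
or from $j$.

Cutting a very long chain into pieces of length $n$ removes a matrix whose mean
squared Hilbert-Schmidt norm is $O(\lambda)$ per piece. By the Hoffman-Wielandt
inequality the limit defining $N$ exists, and
\begin{equation}
\nu_n(\eta)=\frac1n\Big\langle\sum_\sigma\frac{\eta^2}{\eta^2+\sigma^2}\Big\rangle
=\int\frac{\eta^2\,dN(E)}{\eta^2+E^2}+O\big(\eta^{-1}\sqrt{\lambda/n}\big).
\label{nu}
\end{equation}

\section{Upper bound on the density of states}
\label{upper}

In this section we prove Theorem 1. We add the bonds of $C$ scale by scale.
The long bonds act on the short ones as masses which depend on the position.
The difficulty is that the ratio between the masses of the two sublattices could
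wander, as it does in the Dyson chain. We control this ratio through the current
that its gradient would drive along the long bonds.

\subsection{Response to masses}

Let $D$ be a matrix on the sites of a subinterval of $[0,n)$, and let $\omega$ be
a positive diagonal matrix of masses. We define
\begin{equation}
f_x(D,\omega)=\omega_x\big[(\omega+\I\cH_D)^{-1}\big]_{xx}
=\big[(1+\cH_{\tilde D}^2)^{-1}\big]_{xx},\qquad
\tilde D_{ij}=\frac{D_{ij}}{\sqrt{\omega_i\omega_j}} .
\end{equation}
These numbers lie in $[0,1]$. The difference $\sum_if_i-\sum_jf_j$ is the number
of rows minus the number of columns, which is $0$ or $\pm1$.
For a constant mass $\eta$ we write $k(D,\eta)=\sum_xf_x(D,\eta)$. This is a
smoothed count of the eigenvalues in $[-\eta,\eta]$, and it increases with $\eta$.
Finally, $D^{\Omega,\mu}$ denotes the tilted matrix $e^{\mu(j-i)/2}D_{ij}$
restricted to the sites of $D$ in the interval $\Omega$.

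\medskip\noindent{\bf Lemma 1.} {\it Let $|D_{ij}|\le n$, and $D_{ij}=0$ for
$|i-j|\ge\ell$. Suppose that, within distance $2\lambda^8\ell$ of a point $x_0$,
\[
P/n\le\omega_i\le P/2,\qquad P'/n\le\omega_j\le P'/2,
\]
where $PP'\ge n^{-2\alpha}$. Let $\Omega_0=[x_0-\lambda^8\ell,x_0+\lambda^8\ell]$.
Then for $x,x'\in[x_0-\ell,x_0+\ell]$}
\begin{equation}
\Big|\sum_{i\le x}f_i(D,\omega)-\sum_{j\le x'}f_j(D,\omega)\Big|
\le3+\max_\pm k\big(D^{\Omega_0,\pm\epsilon/\ell},\sqrt{PP'}\big). \label{comp}
\end{equation}

By taking differences, Eq.~(\ref{comp}) also bounds the sum of the $f_z$ over an
interval of length $\ell$ centered at $x_0$.

\medskip\noindent{\it Proof.} We use the negative correlations of determinantal
measures \cite{lyons} in the following form. Put $\varphi_i=\ln\omega_i$ and
$\varphi_j=-\ln\omega_j$. Let $\Pi$ be the orthogonal projector on the space of
vectors $e^{\varphi/2}(\psi,D^\dag\psi)$. Then $\Pi_{ii}=f_i$ and
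$\Pi_{jj}=1-f_j$. When $\varphi$ varies,
\[
\dot\Pi_{zz}=\sum_{z'}|\Pi_{zz'}|^2(\dot\varphi_z-\dot\varphi_{z'}).
\]
Hence $\sum_{i\in A}f_i-\sum_{j\in A}f_j$ does not decrease if $\varphi$ is raised
on a set $A$ and lowered outside it.

We change the masses in $\Omega_0$ to $Pe^{-\epsilon(i-x_0)/\ell}$ for rows and
$P'e^{\epsilon(j-x_0)/\ell}$ for columns. We send to infinity the row masses to
the left of $\Omega_0$ and the column masses to its right. The other masses are
unchanged. Let $A$ consist of all sites to the left of $\Omega_0$ and of the sites
of $\Omega_0$ where $\varphi$ has been raised. It contains every row
$i\le x_0+\ell$ and no column $j\ge x_0-\ell$. The difference in
Eq.~(\ref{comp}) is therefore at most $\sum_{i\in A}f_i-\sum_{j\in A}f_j$,
evaluated with the new masses.

With these masses, a nonzero element of $\tilde D$ outside
$\Omega_0\times\Omega_0$ crosses an endpoint of $\Omega_0$, and its modulus is at
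most $n^ce^{-\lambda^2/2}$. Deleting all such elements changes the sum by $o(1)$.
After the deletion $f=1$ outside $\Omega_0$, so the sites on the left contribute
at most 1. The sites of $\Omega_0$ contribute at most
$k(D^{\Omega_0,-\epsilon/\ell},\sqrt{PP'})$. This proves the upper bound.
The mirror argument bounds $\sum_{i>x}f_i-\sum_{j>x'}f_j$ from above, which gives
the lower bound. $\Box$

\subsection{Integration over the long bonds}

Let $D$ be fixed. Let $X$ have independent complex Gaussian elements with
variances $T_{ij}\lesssim\ell^{-2\alpha}$. We regard $T$ as a symmetric matrix on
the sites, equal to zero within each sublattice. With averages taken over $X$, put
\begin{equation}
R=(\eta+\I\cH_{D+X})^{-1},\quad \bar R_x=\langle R_{xx}\rangle,\quad
\Sigma_x=\sum_zT_{xz}R_{zz},\quad \omega_x=\eta+\langle\Sigma_x\rangle,\quad
\gamma=\frac{\ell^{-\alpha}}{\eta}. \label{defs}
\end{equation}
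The diagonal elements of $R$ are positive. The next lemma follows from Gaussian
integration by parts and the Poincar\'e inequality, as in Ref.~\cite{PS}.

\medskip\noindent{\bf Lemma 2.} {\it If $\gamma$ is small enough, then
\begin{equation}
\omega_x\bar R_x=\big(1+O(\gamma^2)\big)f_x(D,\omega),\qquad
{\rm Var}\,\Sigma_x\lesssim\gamma^4\eta\,\omega_x,\qquad
\langle R_{xx}^2\rangle\le2\bar R_x^2 . \label{scba}
\end{equation}
Moreover $\sqrt{k(D+X,\eta)}$ is an $O(\gamma)$-Lipschitz function of the standard
Gaussian variables underlying $X$.}

\medskip\noindent{\it Proof.} Let $B\ge0$ be diagonal. The Ward identity
$\eta\sum_z|R_{xz}|^2=\eta\sum_z|R_{zx}|^2=R_{xx}$ gives
\[
|\nabla\,\Tr BR|^2\lesssim\ell^{-2\alpha}\|RBR\|_{\rm HS}^2
\le\ell^{-2\alpha}\eta^{-3}\|B\|\,\Tr BR .
\]
The choice $B=\eta$ proves the Lipschitz bound. The choice $B_{zz}=T_{xz}$ and the
Poincar\'e inequality prove the bound on ${\rm Var}\,\Sigma_x$. If $B$ projects on
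the site $x$, then $\|RBR\|_{\rm HS}=R_{xx}/\eta$. Hence
${\rm Var}\,R_{xx}\lesssim\gamma^2\langle R_{xx}^2\rangle$, which proves the third bound.

Integration by parts gives $\langle\I\cH_XR\rangle=\langle\Sigma R\rangle$.
With $R^0=(\omega+\I\cH_D)^{-1}$ this reads
$\langle R\rangle=R^0-R^0\langle(\Sigma-\langle\Sigma\rangle)R\rangle$. Therefore
\[
|\bar R_x-R^0_{xx}|\lesssim\gamma^2\sum_z\sqrt{\omega_z}\,|R^0_{xz}|\,
\big\langle\eta|R_{zx}|^2\big\rangle^{1/2}\le\gamma^2\sqrt{R^0_{xx}\bar R_x},
\]
by the Cauchy-Schwarz inequality and the identity
$\sum_z\omega_z|R^0_{xz}|^2=R^0_{xx}$. This proves the first relation. $\Box$

\subsection{The stream function}

The power law enters through the fact that $g_y(x)$ is annihilated by
\[
{\cal L}=\partial_x^2+\partial_y^2+\frac{2\alpha}y\partial_y
\]
in the half plane $y>0$. This is the kind of extension used for the fractional
Laplacian \cite{CS}. For $\eta>0$ and finitely many numbers $u_i,w_j\ge0$ we define
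\begin{equation}
\cU=\eta+\sum_iu_ig_y(x-i),\quad \cW=\eta+\sum_jw_jg_y(x-j),\quad
G=y^{2\alpha}\cU\cW,\quad v=\ln\frac{\cW}{\cU}.
\end{equation}
The function $G(x,y)$ plays the role of the conductance at position $x$ and
scale $y$. Choose $c_0$ so that $\Gamma_y=-c_0y^{2\alpha}\partial_yg_y$ is a
probability density on the line, and put
\begin{equation}
\Psi(x,y)=\int_{-\infty}^xdx'\Big[\cW(x',y)\sum_iu_i\Gamma_y(x'-i)
-\cU(x',y)\sum_jw_j\Gamma_y(x'-j)\Big]. \label{psi}
\end{equation}
We also write $Q(x)=\sum_{i\le x}u_i-\sum_{j\le x}w_j$ and
$\chi_{ij}(x)=1_{i\le x}-1_{j\le x}$.

\medskip\noindent{\bf Lemma 3.} {\it Suppose that $\eta|Q(\infty)|$,
$\sup_x|\Psi(x,\ell)|$ and $\sup_xG(x,\ell)$ are all at most $\tau$.
Then for all $x$ and all $y\ge\ell$}
\begin{equation}
\sqrt{G(x,y)}\le\eta y^\alpha+c\sqrt\tau\,\big[1+\ln(y/\ell)\big]. \label{growth}
\end{equation}

\noindent{\it Proof.} The current
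$G\nabla v=y^{2\alpha}(\cU\nabla\cW-\cW\nabla\cU)$ is divergence free. Consequently
\[
\partial_x\Psi=c_0G\,\partial_yv,\qquad \partial_y\Psi=-c_0G\,\partial_xv,\qquad
\nabla\cdot(G^{-1}\nabla\Psi)=0 .
\]
The part of $\Psi$ which is linear in $u,w$ equals $\eta\,\Gamma_y*Q$.
The bilinear part tends to zero as $y\to\infty$, uniformly in $x$. It also tends
to zero as $x\to\pm\infty$ with $y\ge\ell$ bounded, because $g_y*\Gamma_y$ is even.
Thus $\limsup|\Psi|\le\eta|Q(\infty)|$ at infinity. The maximum principle gives
$|\Psi|\le\tau$ in the whole region $y\ge\ell$.

The gradients of $\ln\cU$, $\ln\cW$ and $\ln G$ are $O(1/y)$. For $y\ge2\ell$ we
apply the interior gradient estimate to the equation
$\Delta\Psi=\nabla\ln G\cdot\nabla\Psi$ in a disc of radius $y/2$. It gives
$y|\nabla\Psi|\lesssim\tau$. For $y\le2\ell$ we have $G\lesssim\tau$. In both cases
\[
y|\nabla v|\lesssim\min\{1,\tau/G\}.
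\]
It follows that
\[
-{\cal L}\sqrt{\cU\cW}=\tfrac14\sqrt{\cU\cW}\,|\nabla v|^2
\lesssim\sqrt\tau\,y^{-\alpha-2}.
\]
Since $\alpha\ge1$, the function $B(y)=y^{-\alpha}[1+\ln(y/\ell)]$ satisfies
\[
-{\cal L}B=y^{-\alpha-2}+\alpha(\alpha-1)y^{-2}B\ge y^{-\alpha-2}.
\]
For a suitable $c$, the function $\sqrt{\cU\cW}-\eta-c\sqrt\tau B$ is thus a
subsolution. It is nonpositive at $y=\ell$ and vanishes at infinity, so it is
nonpositive everywhere. $\Box$

\medskip
We shall also need the boundary value of $\Psi$. We have
$\Gamma_\ell\asymp\ell^{2\alpha-1}\beta^2g_\ell$, so Eq.~(\ref{kern}) implies
\begin{equation}
\int_{|x'-i|\ge d}g_\ell(x'-j)\Gamma_\ell(x'-i)\,dx'\lesssim\beta(d)^2g_\ell(i-j).
\label{tail}
\end{equation}
Hence the coefficient of $u_iw_j$ in $\Psi(x,\ell)$ is
$(g_\ell*\Gamma_\ell)(i-j)\chi_{ij}(x)$, up to an error of order
$g_\ell(i-j)[\beta(x-i)+\beta(x-j)]$.
Equation (\ref{tail}) with $d=|i-j|/2$, together with the mean value theorem in
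the remaining region, shows that $g_\ell*\Gamma_\ell=S^>_\ell+O(\beta g_\ell)$.
Since $\beta(i-j)\le\beta(x-i)$ whenever $\chi_{ij}(x)\ne0$, we obtain
\begin{align}
\Psi(x,\ell)={}&\eta Q(x)+\sum_{ij}u_iw_jS^>_\ell(i-j)\chi_{ij}(x)\nonumber\\
&+O\Big(\sum_i\beta(x-i)u_i\cW(i,\ell)+\sum_j\beta(x-j)w_j\cU(j,\ell)\Big).
\label{bdry}
\end{align}

\subsection{Renormalization step}

Let $\ell=K^s\le n$ and $m_s=K^{4\alpha}\Lambda^{5s}$. We call a matrix $D$ on
$[0,n)$ {\it $s$-good} if its elements are bounded by $n$ and
\begin{equation}
k\big(D^{\Omega,\pm\epsilon/\ell},\sqrt M\,\ell^{-\alpha}\big)\le M/\Lambda
\label{good}
\end{equation}
for both signs, all $M\ge m_s$, and all intervals $\Omega$ of length at most
$2\lambda^8\ell$.

\medskip\noindent{\bf Proposition.} {\it The Gaussian matrix with variance profile
$S^<_\ell$ is $s$-good with probability at least $1-(s+1)e^{-\lambda^2}$.}

\medskip\noindent{\it Proof.} The bound on the elements fails with negligible
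probability. For $s=0$, Eq.~(\ref{good}) holds because $\Omega$ contains only
$O(\lambda^8)$ sites.

Now fix an $s$-good sample $D$ and let $L=K\ell\le n$. The matrix at the next scale
is $D+X$, where $X$ has the profile $T=S^>_\ell-S^>_L$. Fix an interval $\Omega$ of
length at most $2\lambda^8L$ and a tilt $\mu=\pm\epsilon/L$. Put
\[
\eta=\sqrt M\,L^{-\alpha},\qquad
\bar k(M)=\big\langle k\big((D+X)^{\Omega,\mu},\eta\big)\big\rangle_X .
\]
We shall prove that
\begin{equation}
M\ge m_{s+1}\ \text{ and }\ \bar k(M)\le\epsilon M
\quad\Longrightarrow\quad\bar k(M)\le M/\Lambda^2 . \label{boot}
\end{equation}

This is sufficient. The bound $\bar k(M)\le\epsilon M$ is trivial for large $M$,
and it follows from the conclusion at $2M$ because $\bar k$ is increasing.
So $\bar k(M)\le M/\Lambda^2$ for all $M\ge m_{s+1}$. We have
$\gamma^2=K^{2\alpha}/M=o(1)$. By Lemma 2 and Gaussian concentration,
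$k\le M/(2\Lambda)$ except with probability $e^{-cM/\Lambda}$. A union bound over
$\Omega$, the sign and dyadic values of $M$ then completes the induction.

We turn to Eq.~(\ref{boot}). The matrix $X^{\Omega,\mu}$ has variances
$T'_{ij}=e^{\mu(j-i)}T(i-j)$. Since $T$ vanishes beyond $L$, we have
$|T'-T|\le2\epsilon T$. We use the notation (\ref{defs}) for the tilted matrices,
and define $\cU,\cW,G,\Psi,Q$ with $u_i=\bar R_i$ and $w_j=\bar R_j$.
Thus $\bar k=\eta\sum_x\bar R_x$. Let $t=M/\Lambda^5$. Then
\[
t\ge m_s\ge K^{4\alpha},\qquad t\ge\eta^2\ell^{2\alpha}.
\]

{\it (i) Bounds at the scale $\ell$.} The missing bonds $S^>_L$ would add at most
$L^{-2\alpha}\bar k/\eta\le\epsilon\eta$ to any mass. Hence
\begin{equation}
\omega_i\asymp\cW(i,\ell),\qquad\omega_j\asymp\cU(j,\ell). \label{mass}
\end{equation}
Let $G_0=\sup_xG(x,\ell)$. Let $\kappa$ be the largest sum of $\omega_z\bar R_z$
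over an interval of length $\ell$, and put
\begin{equation}
{\cal J}(x)=\sum_{i\le x}\omega_iu_i-\sum_{j\le x}\omega_jw_j
=\eta Q(x)+\sum_{ij}u_iw_jT'_{ij}\chi_{ij}(x). \label{J}
\end{equation}
By Lemma 2, replacing every $\omega_z\bar R_z$ by $f_z(D^{\Omega,\mu},\omega)$ produces
a total error of order
\[
\gamma^2\sum_z\omega_z\bar R_z\lesssim\gamma^2\bar k+\gamma^4\bar k^2
\lesssim K^{4\alpha}\le t .
\]

The tilt of $D$ can be moved to the masses, by multiplying $\omega_i$ by
$e^{\mu i}$ and $\omega_j$ by $e^{-\mu j}$. By Eq.~(\ref{mass}), within distance
$2\lambda^8\ell$ of any point $x_0$ the resulting masses agree with
$e^{\mu x_0}\cW(x_0,\ell)$ and $e^{-\mu x_0}\cU(x_0,\ell)$ up to factors
$O(\lambda^{16\alpha})$. Lemma 1 therefore applies to the restriction of $D$ to
$\Omega$, with $PP'\lesssim\lambda^{32\alpha}\ell^{-2\alpha}G_0$. As $D$ is $s$-good,
\[
\kappa+\sup|{\cal J}|\lesssim t+\lambda^{32\alpha}G_0/\Lambda .
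\]
On the other hand, Eqs.~(\ref{kern}) and (\ref{mass}) give
\[
G(x,\ell)\lesssim\eta^2\ell^{2\alpha}
+\ell^{2\alpha}\sum_zg_\ell(x-z)\,\omega_z\bar R_z\lesssim t+\kappa .
\]
Since $\lambda^{32\alpha}/\Lambda\to0$, we conclude that
\begin{equation}
G_0+\kappa+\sup|{\cal J}|\lesssim t . \label{low}
\end{equation}

{\it (ii) The boundary value of $\Psi$.} Define
\[
\Theta=\sup_x\sum_{ij}u_iw_jg_\ell(i-j)|\chi_{ij}(x)| .
\]
Equations (\ref{J}) and (\ref{low}) give $\eta\sup|Q|\lesssim t+\Theta$.
We compare Eq.~(\ref{bdry}) with Eq.~(\ref{J}). The error term in
Eq.~(\ref{bdry}) is $O(\kappa\lambda)$. Replacing $T'$ by $T$ costs
$O(\epsilon\Theta)$. There remains the term
\[
\sum_{ij}u_iw_jS^>_L(i-j)\chi_{ij}(x).
\]
Its kernel is antisymmetric in the two positions, so we may replace the measure
$w$ by $w-u=-dQ$. As a function of the second position the kernel vanishes at
infinity and has total variation $O(L^{-2\alpha})$. Summation by parts bounds the
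term by
\[
cL^{-2\alpha}(\bar k/\eta)\sup|Q|\le c\,\epsilon\,\eta\sup|Q| .
\]
Finally $\eta|Q(\infty)|\le1$. Lemma 3 thus applies with
\begin{equation}
\tau=c\,(t\lambda+\epsilon\Theta). \label{tau}
\end{equation}

{\it (iii) Closing the estimate.} Define $y_0$ by $\eta^2y_0^{2\alpha}=\tau$.
Then $y_0\ge\ell$. The crude bound $\Theta\le\gamma^2\bar k^2\le K^{2\alpha}M$
gives $y_0\lesssim KL$. By Eq.~(\ref{growth}), $G(x,y)\lesssim\tau\lambda^2$ for
$\ell\le y\le y_0$. For such $y$ and any interval $A$ of length at most $4y$ this
implies
\begin{equation}
\eta\,[u(A)+w(A)]+y^{-2\alpha}u(A)w(A)\lesssim\tau\lambda^2 , \label{block}
\end{equation}
where $u(A)$ and $w(A)$ denote the sums over $A$.

We divide the pairs contributing to $\Theta$ into $O(\lambda)$ classes: those with
$|i-j|\le\ell$, and those with $y<|i-j|\le2y$ for $y=\ell,2\ell,4\ell,\ldots$.
By Eq.~(\ref{block}), the first class and each class with $y\le y_0$ contribute
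$O(\tau\lambda^2)$. For $y>y_0$ we cover $[x-2y,x+2y]$ by intervals of length
$y_0$. The contribution of the class is then of order at most
\[
y^{-2\alpha}\Big(\frac y{y_0}\,\frac{\tau\lambda^2}{\eta}\Big)^2
=\Big(\frac y{y_0}\Big)^{2-2\alpha}\tau\lambda^4\le\tau\lambda^4 .
\]
Hence $\Theta\lesssim\tau\lambda^5$. Since $\epsilon=\lambda^{-6}$,
Eq.~(\ref{tau}) now gives $\tau\lesssim t\lambda$. In particular $\tau\le M$ and
$y_0\le L$. Covering $\Omega$ by intervals of length $y_0$, we find
\[
\bar k\lesssim\frac{\lambda^8L}{y_0}\,\tau\lambda^2
=\lambda^{10}\tau\Big(\frac M\tau\Big)^{1/(2\alpha)}
\le\lambda^{10}\sqrt{\tau M}\lesssim\lambda^{11}\Lambda^{-5/2}M=o(M/\Lambda^2).
\]
This proves Eq.~(\ref{boot}). $\Box$

\subsection{The full matrix}

There are at most $\lambda/\ln K$ steps. All the $m_s$ are therefore bounded by
\[
m=\exp\big(c\sqrt{\lambda\ln\lambda}\big).
\]
For $\ell=K^s\le n$ put $\eta_\ell=\sqrt m\,\ell^{-\alpha}$. Let $D$ be an $s$-good
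sample with profile $S^<_\ell$, and let $X$ have the profile $\varrho S^>_\ell$ on
all of $[0,n)$, with $1\le\varrho\le2$. The chRBM corresponds to $\varrho=1$.
We claim that for $\eta\ge\eta_\ell$ and every interval $A$ of length $\ell$,
\begin{equation}
\eta\sum_{x\in A}\bar R_x\lesssim\eta^2\ell^{2\alpha}/\Lambda,\qquad
\max_x\omega_x-\eta\lesssim\eta/\Lambda . \label{full}
\end{equation}
Suppose that $\max\omega_x\le2\eta$. Then Lemma 2, Lemma 1 with $P=P'=4\eta$, and
Eq.~(\ref{good}) give the first bound. Summing it against $S^>_\ell$ gives the
second, which strictly improves the supposition. The supposition holds for large
$\eta$, so by continuity it holds for all $\eta\ge\eta_\ell$.

\medskip\noindent{\it Proof of Theorem 1.} Take $n=\lceil E^{-6}\rceil$ and let
$\ell$ be the smallest power of $K$ with $\eta_\ell\le E$. Then
$E^{-1/\alpha}\le\ell\le n$ and $E^2\ell^{2\alpha}\le K^{2\alpha}m$.
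The Proposition and Eq.~(\ref{full}) give
$\nu_n(E)\lesssim K^{2\alpha}mE^{1/\alpha}$. By Eq.~(\ref{nu}),
$N(E)\le2\nu_n(E)+O(E)$. $\Box$

\medskip
We record one more consequence for later use. Let
$\Phi(\varrho,\eta)=\langle\ln\det(\eta+\I\cH_{D+X})\rangle_X$.
Equations (\ref{scba}) and (\ref{full}) give
$\langle\Sigma_x^2\rangle^{1/2}=o(\eta)$. By integration by parts and the
Cauchy-Schwarz inequality,
\[
\varrho\,\partial_\varrho\Phi=\frac12\sum_x\langle\Sigma_xR_{xx}\rangle
\le\eta\sum_x\bar R_x=\eta\,\partial_\eta\Phi .
\]
Thus $\Phi(2,\eta_\ell)\le\Phi(1,2\eta_\ell)$. We average this over $D$. The samples
which are not good contribute $o(1)$, since $\Phi$ has a second moment polynomial
in $n$. Let $F(S)$ denote the mean of $\ln|\det C|^2$ for the profile $S$. We obtain
\begin{equation}
F(S+S^>_\ell)-F(S)\le\Big\langle\sum_\sigma\ln\Big(1+\frac{4\eta_\ell^2}{\sigma^2}\Big)\Big\rangle+1
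\lesssim n\lambda\,\nu_n(2\eta_\ell)+1 . \label{double}
\end{equation}
In the last step we used $\ln(1+x)\le[1+\ln(1+x)]\,x/(1+x)$ and the bound
${\rm Prob}(\sigma_{\min}\le\delta)\le n^2\delta^2/S(n)$. This bound holds because
$\sqrt n\,\sigma_{\min}$ is at least the smallest distance from a row to the span
of the others. Each such distance is, conditionally, the modulus of a complex
Gaussian variable with variance at least $S(n)$.

\section{Sublattice offset and random assignment}
\label{offset}

In this section we prove Theorems 2 and 3. Both use a representation of the
chRBM at zero energy by an optimal matching of the rows to the columns.

\subsection{The assignment problem}

Consider an arbitrary $n\times n$ profile $S_{ij}>0$. Let the $\xi_{ij}$ be
independent exponential variables of mean one, and give the bond $ij$ the weight
$S_{ij}/\xi_{ij}$. Let $\pi$ be the perfect matching with the largest product of
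weights, and let $V$ be the logarithm of this product. For a fixed row $i$, let
$w_j^{\rm A}$ be the largest product over matchings of the other rows to the
columns other than $j$. Let $w_j^{\rm G}$ be the squared modulus of the cofactor
of $C_{ij}$ in the Gaussian matrix with profile $S$.

\medskip\noindent{\bf Lemma 4.} {\it The vectors $w^{\rm A}$ and $w^{\rm G}$, taken
modulo a common factor of their components, have the same law. The difference
$F(S)-\langle V\rangle$ does not depend on $S$.}

\medskip
We use this lemma as a tool and claim no priority for it. A relation between
random hopping and optimal matchings at strong disorder was used in
Ref.~\cite{MDH}. The proof compares the Kac-Rice density \cite{MR} with the
tropical Cramer rule \cite{RST}. A similar change of variables over trees appears
in Ref.~\cite{mordant}.

\medskip\noindent{\it Proof.} Number the columns from $1$ to $n$ and normalize
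$w_1=1$. Put $p_{kj}=S_{kj}w_j/\sum_{j'}S_{kj'}w_{j'}$.

In the Gaussian case $w_j=|\psi_j|^2$, where $\psi$ is the null vector of the rows
$k\ne i$. By the Kac-Rice formula, the density of $(\ln w_j)_{j\ge2}$ is
$\langle|\det(Y_{kj})_{k\ne i,\,j\ge2}|^2\rangle$. Here
$Y_{kj}=C_{kj}\psi_j/(\sum_{j'}S_{kj'}w_{j'})^{1/2}$, conditioned on
$\sum_jY_{kj}=0$. The rows of $Y$ are independent, with covariances
\[
{\rm diag}(p_k)-p_kp_k^T=\sum_{j<j'}p_{kj}p_{kj'}(e_j-e_{j'})(e_j-e_{j'})^T .
\]
The mean of $|\det|^2$ is linear in each covariance. A reduced incidence matrix
has determinant $\pm1$ for a tree and $0$ otherwise. The density is therefore
\begin{equation}
\sum_{\rm trees}\ \prod_{k\ne i}p_{kj_k}p_{kj'_k}. \label{trees}
\end{equation}
The sum runs over the choices of one pair $\{j_k,j'_k\}$ for each row such that
the pairs form a spanning tree on the columns.

In the assignment case, replace row $i$ by a copy of row $k$. The optimal product
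becomes $\max_jS_{kj}w^{\rm A}_j/\xi_{kj}$. The two copies use different columns and
can be exchanged, so this maximum is attained at two columns $j_k,j'_k$.
Almost surely these pairs form a tree, because a cycle would impose an algebraic
relation on the $\xi$. For a given tree, the ties determine $(\ln w_j)_{j\ge2}$
through a linear map of determinant $\pm1$. With $r_j=S_{kj}w_j$, the density for a
tie at the maximum in row $k$ is
\[
\int_0^\infty r_{j_k}r_{j'_k}\,s\,e^{-s\sum_jr_j}\,ds=p_{kj_k}p_{kj'_k}.
\]
So the law of $\ln w^{\rm A}$ is dominated by the measure with density
(\ref{trees}). Both have total mass one, hence they coincide.

Averaging first over row $i$ gives
\[
\frac{\partial F}{\partial\ln S_{ij}}=\langle p_{ij}(w^{\rm G})\rangle,\qquad
\frac{\partial\langle V\rangle}{\partial\ln S_{ij}}={\rm Prob}(ij\in\pi)
=\langle p_{ij}(w^{\rm A})\rangle .
\]
This proves the second statement. $\Box$

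\subsection{Interlaced sublattices}

We prove Theorem 2 by contradiction. If there were few states near the origin,
$\pi$ would contain few long bonds. Its short bonds would then carry a
half-integer current, constant over long distances. This order is excluded by an
argument in the spirit of Imry and Ma \cite{IM} and of Aizenman and Wehr \cite{AW}.

Let $\vartheta=1/2$. We may assume $1<\alpha b\le21/20$. Suppose that
$N(E')\le E'^{\,b}$ on $[E^9,E]$ for a sequence $E\to0$. Put
\[
\ell=\lceil E^{-1.1/\alpha}\rceil,\qquad L=\ell^8,\qquad
n=\lceil\ell^{100\alpha}\rceil,\qquad\delta=(\alpha b-1)/2 .
\]

{\it (i) Long bonds are rare.} Let $\eta\in[E^{8.9},E^{1.09}]$. We divide the
integral in Eq.~(\ref{nu}) into dyadic ranges. Using the supposition below $E$ and
Theorem 1 above $E$, we find
\[
\int\frac{\eta^2\,dN(E')}{\eta^2+E'^2}
\lesssim\eta^b+\eta^2E^{1/\alpha-2-o(1)}\lesssim\eta^b .
\]
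Let $n_r$ be the mean number of bonds of $\pi$ with length at least $r$.
Replacing $S$ by $S+S^>_r$ doubles their weights and decreases no weight.
By Lemma 4,
\[
n_r\ln2\le F(S+S^>_r)-F(S).
\]
We round $r$ down to a power of $K$ and apply Eqs.~(\ref{double}) and (\ref{nu}).
Since $K$ and $m$ are $n^{o(1)}$, we obtain
\begin{equation}
n_r\le n^{1+o(1)}\big(r^{-\alpha b}+r^\alpha n^{-1/2}\big)\le n\,r^{-1-\delta}
\qquad(\ell\le r\le L). \label{rare}
\end{equation}

{\it (ii) The current is quantized.} A bond $e=ij$ has the displacement $d_e=j-i$.
We call it short if $|d_e|\le\ell$, medium if $\ell<|d_e|\le L$, and long otherwise.
Choose an integer $z$ uniformly in $[1,n/2]$, independently of the weights, and put
\[
I=[z-\tfrac14,\,z+L-\tfrac14],\qquad I'=I+L+\tfrac12 .
\]
Each interval contains $L$ rows and $L$ columns. The first begins with a row and
the second with a column. Let $\hat I$ be the smallest interval containing both.

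By Eq.~(\ref{rare}), the medium bonds of $\pi$ have mean total length
$O(n\ell^{-\delta})$. Markov's inequality shows that, with probability $1-o(1)$:
\begin{itemize}
\item no long bond of $\pi$ has an endpoint in $\hat I$;
\item no medium bond of $\pi$ passes over an endpoint of $I$ or $I'$;
\item the medium bonds of $\pi$ which meet $\hat I$ have total length $o(L)$;
\item all the logarithmic weights $\zeta_e=\ln(S_e/\xi_e)$ are $O(\lambda)$.
\end{itemize}

On this event consider the sum of $\chi_{ij}(x)$ over the short and medium bonds
of $\pi$. Inside $\hat I$ it jumps by $+1$ at every row and by $-1$ at every column.
It therefore alternates between two consecutive integers, on intervals of equal
length. Its averages over $I$ and $I'$ equal the same number
$J\in\mathbb Z+\frac12$.

Let $\pi_I$ be the set of bonds of $\pi$ with both endpoints in $I$. Only $O(\ell)$
bonds of $\pi$ have exactly one endpoint in $I$, and they are short.
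Since $\int\chi_{ij}\,dx=d_e$,
\begin{equation}
\sum_{e\in\pi_I\ {\rm short}}d_e=JL+o(L). \label{pol}
\end{equation}
The same holds for $I'$, with the same $J$.

{\it (iii) Each interval detects the sign of $J$.} Let $V_I(h)$ be the optimal value
of the assignment problem on $I$ alone, after $hd_e$ has been added to $\zeta_e$ for
every short bond. Take $h=\ell^{-6}$. Completing $\pi_I$ with $O(\ell)$ arbitrary
bonds gives
\[
V_I(\pm h)\ge\sum_{e\in\pi_I}\zeta_e\pm h\sum_{e\in\pi_I\ {\rm short}}d_e-c\ell\lambda .
\]
Conversely, combine the optimal matching of $I$ with the bonds of $\pi$ which have
no endpoint in $I$. Adding $O(\ell)$ bonds produces a competitor to $\pi$. Hence
\[
V_I(0)\le\sum_{e\in\pi_I}\zeta_e+c\ell\lambda .
\]
Now $|J|\ge1/2$ and $hL=\ell^2\gg\ell\lambda$. By Eq.~(\ref{pol}), with probability
$1-o(1)$,
\begin{equation}
V_I(h\,{\rm sgn}J)>V_I(0)\quad\text{and}\quad V_{I'}(h\,{\rm sgn}J)>V_{I'}(0).
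\label{both}
\end{equation}

{\it (iv) The contradiction.} Put $p_\pm={\rm Prob}\,[V_I(\pm h)>V_I(0)]$.
The weights in $I$ and in $I'$ are independent. A reflection maps $I$ to $I'$,
takes rows to rows, and reverses all displacements. Summing over the two signs, we
see that the event (\ref{both}) has probability at most $2p_+p_-$.

The shift of $\zeta_e$ by $hd_e$ on the short bonds of $I$ has relative entropy
\[
O\Big(h^2\sum_ed_e^2\Big)=O(h^2L\ell^3)=O(1/\ell).
\]
By Pinsker's inequality it changes probabilities by $o(1)$. It turns the event
$V_I(-h)>V_I(0)$ into the event $V_I(0)>V_I(h)$. Therefore $p_++p_-\le1+o(1)$ and
$2p_+p_-\le1/2+o(1)$. This contradicts (iii) and proves Theorem 2. $\Box$

\subsection{Coinciding sublattices}

Theorem 3 follows from a fractional moment expansion \cite{AM}. A related
enhancement of localization in non-Hermitian power-law matrices is discussed in
Ref.~\cite{DK}.

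Let $\vartheta=0$, and use the profile $a^2$, for which $a^2(0)=1$.
The matching which defines $w^{\rm A}_j$, $j\ne i$, contains a self-avoiding path
$j=k_0,k_1,\ldots,k_r=i$ in which row $k_l$ is matched to column $k_{l+1}$.
Replacing these bonds by the diagonal ones gives a competitor for $w^{\rm A}_i$. Hence
\[
\frac{w^{\rm A}_j}{w^{\rm A}_i}\le\max_{\rm paths}\ \prod_{l<r}
a^2(k_l-k_{l+1})\frac{\xi_{k_lk_l}}{\xi_{k_lk_{l+1}}} .
\]
A ratio of two independent exponential variables has $q$-th moment
$\pi q/\sin\pi q$. Since $2\alpha q>1$, for small $r_0$ we have
\[
\frac{\pi q}{\sin\pi q}\sum_{r\ne0}a^{2q}(r)\le\frac12 .
\]
Summing over paths gives $\sum_j\langle(w_j/w_i)^q\rangle\le2$. By Lemma 4 this
holds for $w^{\rm G}$ as well.

Given the rows other than $i$, we have $|\det C|^2=\xi\sum_ja^2(i-j)w_j^{\rm G}$,
where $\xi$ is exponential of mean one. By Cramer's rule,
\[
[(CC^\dag)^{-1}]_{ii}\le\xi^{-1}\sum_jw_j^{\rm G}/w_i^{\rm G}.
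\]
By Jensen's inequality, $[(CC^\dag)^{-q}]_{ii}$ is at most the $q$-th power of the
left side. Therefore $\langle\sum_\sigma\sigma^{-2q}\rangle\le2n\langle\xi^{-q}\rangle$,
and $N(E)=O(E^{2q})$. $\Box$

\section{Applications: the generalized chiral model and the $\sigma$ model}
\label{app}

In the gchRMM the matrix $C$ is coupled to two unitary matrices $U_1$ and $U_2$.
In their eigenbases the $C_{ij}$ are independent, and the inverse variance is
linear in the squared distance between the two eigenvalues. Suppose that the
eigenphases are fixed at $2\pi i/n$ and $2\pi j/n$, with $i\in\mathbb Z$ and
$j\in\mathbb Z+\vartheta$. The local limit is then our model at $\alpha=1$.

The macroscopic DoS of the gchRMM is finite and nonzero at the origin \cite{GV},
so its H\"older exponent is 1. By Theorem 2 the choice $\vartheta=1/2$ reproduces
this exponent at every bandwidth. By Theorem 3 the choice $\vartheta=0$ does not
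reproduce it at small bandwidth. The correspondence was proposed in Ref.~\cite{GT}
for weak disorder, and with coinciding sublattices it cannot be extended to strong
disorder.

At $\alpha=1$, Theorem 1 gives $N(E)\le E^{1-o(1)}$ for every offset and every fixed
bandwidth. This includes the original chRBM. Thus the renormalization group
equations of Gade cannot describe its DoS down to arbitrarily small energies.
A divergence slower than every power is not excluded by our bound.

For $\alpha>3/2$ the gradient expansion leads to a short range $\sigma$ model.
At $\vartheta=1/2$ the tail neglected in this expansion nevertheless fixes the
H\"older exponent. The exponent varies smoothly through $\alpha=3/2$ and
$\alpha=2$, and approaches the Dyson value $0$ only as $\alpha\to\infty$.

\section{Conclusion}

We have studied the complex Gaussian chRBM with $\alpha\ge1$ and an offset between
the sublattices. At every fixed bandwidth, the H\"older exponent of the integrated
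DoS at the origin is at least $1/\alpha$. It equals $1/\alpha$ for interlaced
sublattices, and it exceeds one for coinciding sublattices at small bandwidth.
Our lower bound with the sharp exponent holds along a sequence which meets every
interval $[E^9,E]$ with $E$ small. We expect $N(E)=E^{1/\alpha+o(1)}$ at all small
energies when $\vartheta=1/2$, but we have not proved it. The exact exponent at
other offsets, and the real and quaternionic classes, also remain open.

\end{document}
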